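# A Short Proof of the Existence of Star-Kernels

Claude

*Autonomous unpublished manuscript*

The existence theorem for star-kernels, due to Zhang, Xia, Gao and Wang, concerns a quasidifferentiable function on $\mathbf R^n$ having a quasidifferential bounded by $M$ at a given point. It states that the $M$-subderivative and the $M$-superderivative are the gauges of two explicit star-shaped sets. Here the theorem is deduced from a single inclusion of sets, with no continuity theorem and no result from the theory of star-shaped sets. Two examples in $\mathbf R^3$, not needed for the proof, are added. The first shows that the bound $M$ cannot be removed. The second shows that the same authors' sufficiency theorem for kernelled quasidifferentials is false as stated.

*Keywords:* Quasidifferential, quasi-kernel, star-kernel, star-shaped set, gauge

*Mathematics Subject Classification:* 90C30, 49J52, 52A30

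## 1. Introduction

A quasidifferential of $f$ at $x\in\mathbf R^n$, in the sense of Demyanov and Rubinov [1], is a pair $[A,B]$ of nonempty compact convex sets such that

$$f'(x;\cdot)=\delta^*(\cdot\,|\,A)-\delta^*(\cdot\,|-B),\tag{1}$$

where $\delta^*(d\,|\,C)=\max_{u\in C}\langle u,d\rangle$. Such a pair is never unique, so one looks for objects determined by the whole class $\mathcal Df(x)$ of these pairs. Among them are the sub- and super-kernel

$$\underline S=\bigcap_{[A,B]\in\mathcal Df(x)}(A+B),\qquad \overline S=\bigcap_{[A,B]\in\mathcal Df(x)}(B-B),\tag{2}$$

and the sub- and super-derivative

$$\underline f'(x;\cdot)=\inf_{[A,B]\in\mathcal Df(x)}\delta^*(\cdot\,|\,A+B),\qquad \overline f'(x;\cdot)=\inf_{[A,B]\in\mathcal Df(x)}\delta^*(\cdot\,|\,B-B).\tag{3}$$

Xia (1987) studied kernels by means of bounded subfamilies of $\mathcal Df(x)$, see [7]. Deng and Gao (1991) proved that $\underline S\ne\emptyset$, see [2]. Gao, Xia and Zhang (2001) showed that $[\underline S,\overline S]$ is a quasidifferential when $n=2$, and Grzybowski and Urbański (2004) showed that this can fail when $n=3$, see [3] and [4].

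Zhang, Xia, Gao and Wang (2002) obtained a substitute in every dimension, a pair of star-shaped sets called the star-kernel [8, Th. 3.6]. They first prove that the relevant infima are continuous [8, Th. 3.2]. They then apply two results of Rubinov and Yagubov (1986), which characterize the gauges of star-shaped sets and describe their infima, see [6]. They also quote the theorem of Deng and Gao.

The proof below dispenses with the continuity theorem and with both results from [6]. It rests on the fact that each component of the star-kernel is the closure of a union of convex sets containing one common ball. The theorem of Deng and Gao is proved in a few lines, so that no work is left to a reference. Both devices used are classical: the additivity of lexicographic maxima, and the argument behind the line segment principle [5, Th. 6.1], which is also familiar for sets star-shaped about every point of a ball. The contribution is to show that they suffice.

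In Sec. 2 the existence theorem is proved in full. In Sec. 3 it is shown that the theorem needs its bound $M$. In Sec. 4 a counterexample is given to the separate sufficiency theorem [8, Th. 2.3].

## 2. Star Kernels

The polar of a set $C$ and the gauge of a set $\Omega$ are

$$C^\circ=\{d\mid\delta^*(d\,|\,C)\le1\},\qquad |d|_\Omega=\inf\{\lambda>0\mid d\in\lambda\Omega\}.$$

The following definitions are those of [6] and [8].

**Definition 2.1.** A closed set is *star-shaped* if the origin is an interior point of it and every ray from the origin meets its boundary at most once.

**Definition 2.2.** Put $S=\mathrm{co}(\{0\}\cup\underline S)$. For $M>0$, let $\mathcal D_Mf(x)$ consist of those $[A,B]\in\mathcal Df(x)$ for which $A\cup B$ lies in the ball of radius $M$ about the origin. With $[A,B]$ running over $\mathcal D_Mf(x)$, set

$$\underline f'_M(x;\cdot)=\inf\delta^*(\cdot\,|\,A+B-S),\qquad \underline\Omega_M=\mathrm{cl}\bigcup(A+B-S)^\circ,$$

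$$\overline f'_M(x;\cdot)=\inf\delta^*(\cdot\,|\,B-B+S),\qquad \overline\Omega_M=\mathrm{cl}\bigcup(B-B+S)^\circ.$$

The two functions are the *$M$-subderivative* and *$M$-superderivative*, and $[\underline\Omega_M,\overline\Omega_M]$ is the *star-kernel*.

**Lemma 2.3** (Deng and Gao). *If $f$ is quasidifferentiable at $x$, then $\underline S\neq\emptyset$.*

**Proof.** For a nonempty compact set $X$, let $m(X)$ be its lexicographically greatest point, found by maximizing the coordinates in turn. Lexicographic inequalities can be added, so $m(X+Y)=m(X)+m(Y)$. If $[A,B],[A',B']\in\mathcal Df(x)$, then $A-B'=A'-B$, since by (1) these compact convex sets have the same support function. Hence

$$m(A)-m(-B)=m(A')-m(-B')\in A'+B'.$$

As $[A',B']$ is arbitrary, this point lies in $\underline S$. □

**Theorem 2.4** ([8, Th. 3.6]). *If $\mathcal D_Mf(x)\ne\emptyset$, then $\underline\Omega_M$ and $\overline\Omega_M$ are star-shaped, and*

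$$\underline f'_M(x;\cdot)=|\cdot|_{\underline\Omega_M},\qquad \overline f'_M(x;\cdot)=|\cdot|_{\overline\Omega_M}.$$

**Proof.** Let $C$ run over the sets $A+B-S$, or over the sets $B-B+S$, with $[A,B]\in\mathcal D_Mf(x)$. Put $P=\bigcup C^\circ$ and $\Omega=\mathrm{cl}\,P$. Every $C$ contains $0$, by Lemma 2.3 in the first case and trivially in the second.

The points of $A+B$, $B-B$ and $S\subseteq\mathrm{co}(\{0\}\cup(A+B))$ have norm at most $2M$. So every $C^\circ$ contains the open ball $U=\{d\mid\|d\|<1/(4M)\}$. For $0\le t<1$ it follows that

$$t\Omega+(1-t)U=tP+(1-t)U\subseteq P.\tag{4}$$

The equality holds because a set and its closure have the same sum with an open set. The inclusion holds because each $C^\circ$ is convex and contains $U$.

By (4), $t\Omega\subseteq\mathrm{int}\,\Omega$. Thus $0$ is interior to $\Omega$, and so is the nearer of any two points of $\Omega$ on a ray from $0$. Hence $\Omega$ is star-shaped.

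By (4) again, $t\Omega\subseteq P\subseteq\Omega$. Letting $t\uparrow1$ shows that $\Omega$ and $P$ have the same gauge. Therefore

$$|d|_\Omega=|d|_P=\inf\{\lambda>0\mid\delta^*(d\,|\,C)\le\lambda\text{ for some }C\}=\inf_C\delta^*(d\,|\,C),$$

where the last step uses $0\in C$. □

Continuity was not used above. It can be had in one line, which recovers [8, Th. 3.2 and Cor. 3.3].

**Corollary 2.5.** *If $\mathcal D_Mf(x)\ne\emptyset$, then $\underline f'_M(x;\cdot)$ and $\overline f'_M(x;\cdot)$ are nonnegative, positively homogeneous and $4M$-Lipschitz.*

**Proof.** Gauges have the first two properties. For the third, take infima over $C$ in $\delta^*(d\,|\,C)\le\delta^*(e\,|\,C)+4M\|d-e\|$. □

**Remark 2.6.** The hypothesis $\mathcal D_Mf(x)\ne\emptyset$ is implicit in [8, Th. 3.6], and holds for all large $M$ when $f$ is quasidifferentiable at $x$. Since $\delta^*(d\,|\,A+B-S)=f'(x;d)+\delta^*(-d\,|\,B-B+S)$, the star-kernel determines the directional derivative by

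$$f'(x;d)=|d|_{\underline\Omega_M}-|-d|_{\overline\Omega_M}.$$

The identity stated in [8, Def. 3.1] has $d$ in place of $-d$. The function $f(x)=x$ on $\mathbf R$ shows that the sign is needed.

## 3. Sub- and Super-Derivatives without a Bound

Write $h=f'(x;\cdot)$ and $w=\overline f'(x;\cdot)$. Call $p$ *admissible* if both $p$ and $h+p$ are finite and sublinear. These are exactly the functions $\delta^*(\cdot\,|-B)$ occurring in (1). Thus (2) and (3) become

$$w(d)=\inf_{p\text{ admissible}}\{p(d)+p(-d)\},\qquad \underline f'(x;\cdot)=h+w,\tag{5}$$

$$\overline S=\{u\mid\langle u,\cdot\rangle\le w\},\qquad\underline S=\{u\mid\langle u,\cdot\rangle\le h+w\}.\tag{6}$$

**Lemma 3.1.** *If, for some $y$, the slope of $t\mapsto h(y+td)$ falls by a total of $\alpha$ over finitely many disjoint intervals, then $w(d)\ge\alpha$.*

**Proof.** Along this line the slope of an admissible $p$ is nondecreasing and lies in $[-p(-d),p(d)]$. It rises by at least $\alpha$, since $h+p$ is convex. □

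**Proposition 3.2.** *There is a piecewise linear $f$ on $\mathbf R^3$ for which $\underline f'(0;\cdot)$ and $\overline f'(0;\cdot)$ are discontinuous.*

**Proof.** In coordinates $(a,b,c)$, take $f=h=h_1+h_2$ with

$$h_1=\max\{\min\{0,c-b\},a,-b\},\qquad h_2=\max\{\min\{0,c+b\},-a,-b\},$$

and put $d_s=(s,0,1)$.

Let $s<0$. The slope of $t\mapsto h(st,1,t)$ falls by $1$ at $t=-1$ and again at $t=1$. So $w(d_s)\ge2$.

Let $s>0$, and put

$$p=\max\{(c-b)_++2c-2a/s,\ (c+b)_+\}.$$

The function $h_1$ is locally convex off $W_1=\{c=b\ge0,\ a\le0\}$, and $h_2$ is locally convex off $W_2=\{-c=b\ge0,\ a\ge0\}$. Near a relatively interior point of $W_j$, the function $p$ equals the $j$-th entry of its maximum, so $h_j+p$ is linear there. Hence $h+p$ is locally convex off finitely many rays. Generic segments miss these rays, so $h+p$ is convex by continuity. Thus $p$ is admissible and $w(d_s)\le p(d_s)+p(-d_s)=1$.

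It follows that $w$ and $h+w$ are discontinuous at $d_0$. □

The gauge of a star-shaped set is continuous [6, Th. 1], and adding $\delta^*(\cdot\,|\pm S)$ does not remove a discontinuity. So Theorem 2.4 fails if $\mathcal D_Mf(x)$ is replaced by $\mathcal Df(x)$.

## 4. On Kernelled Quasidifferentials

For a compact convex set $K$, let $K(d)$ be the face on which $\langle\cdot,d\rangle$ is maximal, and let $N(u,K)$ be the normal cone at $u$. The sufficiency theorem [8, Th. 2.3] asserts that $[\underline S,\overline S]\in\mathcal Df(x)$ under the following conditions.

(a) The functions $\underline f'(x;\cdot)$ and $\overline f'(x;\cdot)$ are continuous.

(b) There is a set $\mathcal F$ of directions such that, for $K=\underline S$ and $K=\overline S$ and all $u\in K$,

$$K=\overline{\mathrm{co}}\bigcup_{d\in\mathcal F}K(d),\qquad N(u,K)=\overline{\mathrm{cone}}\,(N(u,K)\cap\mathcal F).$$

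Here cone denotes the generated convex cone, including $0$.

(c) For $d\in\mathcal F$, $u\in\underline S(d)$ and $v\in\overline S(d)$, there are $[A_i,B_i]\in\mathcal Df(x)$, $u_i\in A_i+B_i$, $v_i\in B_i-B_i$ and $d_i\in N(u_i,A_i+B_i)\cap N(v_i,B_i-B_i)$ such that $u_i\to u$, $v_i\to v$, and $d$ is a cluster point of $\{d_i\}$.

In [8, (34)] the equality $\underline f'(x;\cdot)=\delta^*(\cdot\,|\,\underline S)$ is extended from directions in $\mathcal F$ to their convex combinations, although $\underline f'(x;\cdot)$ need not be convex. This step cannot be repaired.

**Proposition 4.1.** *There is a quasidifferentiable $f$ on $\mathbf R^3$ that satisfies (a)–(c) at $x=0$, but for which $[\underline S,\overline S]\notin\mathcal Df(0)$.*

**Proof.** Let $\chi:\mathbf R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For a large integer $k$, define in cylindrical coordinates

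$$f=h=r\,\chi(z/r)\cos k\theta,$$

with value $0$ on the axis. This function is positively homogeneous, smooth off the origin, and zero off the cone $Z=\{|z|\le r\}$. Put $\sigma=\delta^*(\cdot\,|\,\overline S)$, so that $\sigma\le w$. The constants $c_1,c_2>0$ below are independent of $k$.

*Step 1: condition (a).* If $g$ is positively homogeneous and $C^2$ off the origin, and its Hessian has norm at most $\varepsilon$ on the unit sphere, then $g+\varepsilon\|\cdot\|$ is convex. Indeed, on the sphere both Hessians annihilate the radial direction, and that of $\|\cdot\|$ is the identity on the tangent space. In particular $h$ is a difference of sublinear functions, hence quasidifferentiable.

Apply this to $g=h-h\circ T$, for a rotation $T$, with a bound $\varepsilon(T)$ tending to $0$ as $T\to I$. If $p$ is admissible, so is $p\circ T+\varepsilon(T)\|\cdot\|$. Thus

$$w(d)\le w(Td)+2\varepsilon(T)\|d\|.$$

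Together with the same inequality for $T^{-1}$ and homogeneity, this shows that $w$ is continuous. Now (5) gives (a).

*Step 2: an upper bound for $\sigma$.* Let $d=(\xi,\pm1)$ with $\|\xi\|\le1/k$ and $k\ge2$, and let $\Sigma$ be the set of unit vectors in $Z$. On $\Sigma$, a second derivative of $h$ involving $j$ horizontal differentiations is $O(k^j)$. So $\partial_d^2h$ is bounded on $\Sigma$, uniformly in $k$ and $d$. The angle between $\pm d$ and $Z$ is bounded below, so $\partial_d^2\|\cdot\|$ has a uniform positive lower bound on $\Sigma$. Choose $c_1$ such that $G=h+c_1\|\cdot\|$ satisfies $\partial_d^2G>0$ on $\Sigma$.

Let $q$ be the distance to the line $\mathbf Rd$. For $y\in\Sigma$, the Hessian $D^2q(y)$ is positive semidefinite with null space $\mathrm{span}\{y,d\}$, and $D^2G(y)y=0$. Hence, on the compact set

$$\{(y,v)\mid y\in\Sigma,\ v\perp y,\ \|v\|=1\},$$

the form $D^2G(y)(v,v)$ is positive wherever $D^2q(y)(v,v)$ vanishes. By compactness, as in Finsler's lemma, $D^2(G+Lq)$ is positive semidefinite on $\Sigma$ for large $L$. Off $Z$ the function $G+Lq$ is locally convex, because $h=0$ there. So $c_1\|\cdot\|+Lq$ is admissible, and $\sigma(d)\le w(d)\le3c_1$.

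For a unit vector $e\in\mathbf R^2$ one has $(e,0)=\frac k2[(e/k,1)+(e/k,-1)]$. Sublinearity of $\sigma$ therefore gives

$$\sigma\le3c_1(k+1)\,r\quad\text{on }Z.$$

*Step 3: a lower bound for $w$.* Let $d=(e,s)$ with $\|e\|=1$ and $|s|\le1$, and let $y$ be a horizontal unit vector orthogonal to $d$. At $y+td$, for $|t|\le\frac12$, one has $r=\sqrt{1+t^2}$, $\theta=\theta_0\pm\arctan t$ and $\chi(z/r)=1$. Thus

$$\frac{d^2}{dt^2}h(y+td)=(1-k^2)\,r^{-3}\cos k\theta.$$

For large $k$, the negative part of this has integral at least $c_2k^2$, uniformly in $\theta_0$. By Lemma 3.1, $w\ge c_2k^2r$ on $Z$. Since $|h|\le r$, we can fix $k$ so large that

$$w>\sigma+|h|\quad\text{on }Z\setminus\{0\}.\tag{7}$$

If $d\notin Z$ and $h(y)\ne0$, then $t\mapsto h(y+td)$ is nonzero with compact support, so its slope falls somewhere. Hence $w>0$ everywhere off the origin.

*Step 4: the kernels and condition (b).* Put $\mathcal F=\{d\ne0\mid w(d)=\sigma(d)\}$. By (7), $h=0$ on $\mathcal F$ and $h+w\ge\sigma$ everywhere. So $\overline S\subseteq\underline S$ by (6).

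The set $Q=\mathrm{co}\{w\le1\}$ is a compact neighbourhood of $0$, and $\overline S=Q^\circ$. The bipolar theorem gives $Q=\{\sigma\le1\}$. Let $\sigma(d)=1$ and $u\in\overline S(d)$. Write $d=\sum\lambda_jd_j$ as a convex combination with $\lambda_j>0$ and $w(d_j)\le1$. Since $\sum\lambda_j\langle u,d_j\rangle=1$, equality holds throughout

$$\langle u,d_j\rangle\le\sigma(d_j)\le w(d_j)\le1.$$

So $d_j\in N(u,\overline S)\cap\mathcal F$, which proves the normal cone condition for $\overline S$. In particular every boundary point of $\overline S$ lies in a face with direction in $\mathcal F$, which gives the other half of (b) for $\overline S$. Moreover,

$$\delta^*(d\,|\,\underline S)\le\sum\lambda_j(h+w)(d_j)=1=\sigma(d).$$

Hence $\underline S=\overline S$, and (b) holds. Since $\overline S=-\overline S$, the pair $[\underline S,\overline S]$ represents the zero function in (1), whereas $h\ne0$.

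*Step 5: condition (c).* Let $d\in\mathcal F$, normalized by $\|d\|=1$, and let $u,v\in\overline S(d)$. Choose $[A_i,B_i]\in\mathcal Df(0)$ with $\delta^*(d\,|\,B_i-B_i)=w(d)+\varepsilon_i$ and $\varepsilon_i\to0$. Since $h(d)=0$, this number also equals $\delta^*(d\,|\,A_i+B_i)$.

Replace the pair by $[A_i+E_i,B_i-E_i]$, where $E_i$ is a disc centred at $0$ in $d^\perp$. The new pair is again a quasidifferential, and both support values are unchanged. If $E_i$ is large enough, the two faces in direction $d$ contain $u_i=u+\varepsilon_id$ and $v_i=v+\varepsilon_id$, respectively. So (c) holds with $d_i=d$. □
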